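\documentclass[a4paper,11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[breaklinks]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\indi}[1]{\mathbf{1}_{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}

\title{Paid to Wait: A Short Proof of the Steg--Thijssen Equilibrium with Preemption and Attrition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Steg and Thijssen constructed a subgame perfect equilibrium for a duopoly in which either firm may move to a new market and the profits in the two markets follow nondegenerate, imperfectly correlated geometric Brownian motions. We give a short, self-contained proof of their theorem, under the same assumptions and with the same stopping boundary, attrition rates and payoffs. The cost of waiting is obtained from a discrete-time Bellman equation by dominated convergence. Fubini's theorem then gives the exact loss from every deviation. The proof needs no continuous-time Snell envelope, Doob--Meyer decomposition or local time. We also shorten the proof that attrition leaves positive probability for preemption whenever the preemption region is reached.

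\medskip\noindent
\textbf{Keywords:} Timing games, preemption, war of attrition, optimal stopping, Bellman equation.

\smallskip\noindent
\textbf{JEL subject classification:} C61, C73, L13

\smallskip\noindent
\textbf{MSC2020 subject classification:} 60G40, 91A55
\end{abstract}

\section{Introduction}\label{sec:intro}

Picture two firms that compete away the profits of the market they share. Either can pay to move to a second market, after which both are monopolists. If the second market is much the better one, each firm wants to get there first. If it is only good enough to justify the expense, each would like the other to go. When profits are random, neither firm knows which of these conflicts it will face. How should they behave?

The first conflict is the preemption game of \citet{FT85}, and the second is the war of attrition of \citet{HWW88}. \citet[Theorem~4.12]{ST15} combine the two in a subgame perfect equilibrium with explicit Markovian switching rates, for profits given by two nondegenerate geometric Brownian motions. Their proof passes through the Snell envelope of a constrained stopping problem in two dimensions. They take the continuity of its value from \citet{Krylov80}, and identify its Doob--Meyer compensator by showing, with the results of \citet{Jacka93}, that a local time vanishes. They then reduce best replies to a further stopping problem and attach the preemption equilibrium of \citet{RS14}.\footnote{The paper was revised as \citet{ST18} and followed by \citet{ST23}. Statements and numbering here refer to the 2015 text. We have not compared the proofs in the two later papers, and we claim nothing about the model of 2023.}

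General results are available for parts of that route. \citet{Steg15} constructs equilibria of symmetric timing games from the compensator of a Snell envelope, which must still be computed in each model. \citet{EK97} and \citet{JN17} bound such compensators by the decreasing part of the payoff's drift. \citet{KR13} compute them for American options on several assets, using reflected backward equations and parabolic regularity. All of these build on the continuous-time theory of optimal stopping or of reflected equations.

In this paper we prove the theorem without that theory. The assumptions are those of Steg and Thijssen: the parameter restrictions \eqref{eq:ass} below, and the exclusion of one degenerate initial state. There are two main steps. First, when stopping is allowed only on a time grid, the Bellman equation displays the cost of waiting explicitly. This cost converges pointwise off the stopping boundary, so dominated convergence identifies it in continuous time. Second, we evaluate an arbitrary deviation through the distribution of the time at which the game ends. The deviator loses exactly the option value of waiting that remains at that time. The tools are the strong Markov property, Blumenthal's zero-one law, optional sampling and finite backward induction. Separately, one application of It\^o's formula to a square root shows that attrition leaves some probability for preemption \citep[Proposition~4.11]{ST15}.

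Several ingredients are borrowed. The strategies, the use of path comparisons to locate the boundary, and the observation that it matters that the boundary is a null set are due to Steg and Thijssen. The indifference calculation under preemption is that of \citet{FT85} and \citet{RS14}. Passing to the limit from discrete exercise dates is how \citet{Kim90} obtained the early exercise premium of an American option. Our dominating bound is a discrete inequality of Lewy--Stampacchia type, close to the one-step estimate of \citet{JN17}, and the telescoping identity \eqref{eq:telescope} is a standard device of potential theory \citep{BG68}. Mixed strategies are represented by their quantiles as in \citet{Steg15}. Verification by a martingale that touches the payoff wherever players stop is also familiar; see \citet{CO26} for a recent instance. What we contribute is the short argument that these pieces yield together.

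Section~\ref{sec:model} recalls the model and Section~\ref{sec:informal} explains the idea of the proof. Section~\ref{sec:formal} defines the game and establishes the equilibrium, and Section~\ref{sec:concl} concludes. The appendix holds the proofs of three propositions and the rule for resolving ties.

\section{The Model: Switching Markets in a Duopoly}\label{sec:model}

Fix a filtration $(\F_t)$ satisfying the usual conditions, and a two-dimensional $(\F_t)$-Brownian motion $(B^X,B^Y)$ whose standard components have correlation $\rho$. Monopoly profits in the old and the new market form the state $Z=(X,Y)\in\R_+^2$, where
\[
dX=\mu_XX\,dt+\sigma_XX\,dB^X,\qquad dY=\mu_YY\,dt+\sigma_YY\,dB^Y.
\]
The solution starting from $z=(x,y)$ is $Z^z=(xX^1,yY^1)$, where $X^1,Y^1$ start from $1$. We also indicate the initial state by writing $E_z$ and $P_z$. The discount rate is $r$ and switching costs $I>0$. Running costs are $c_0$ in duopoly and $c_A$, $c_B$ for the monopolists in the old and the new market. Throughout we assume
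\begin{equation}\label{eq:ass}
\begin{gathered}
\sigma_X\sigma_Y\neq0,\qquad|\rho|<1,\qquad r>\max(0,\mu_X,\mu_Y),\\
c_A\le\min(c_0,c_B)+rI.
\end{gathered}
\end{equation}

Put $\bar y=c_B-c_0+rI$ and $\ell(y)=y/(r-\mu_Y)-\bar y/r$. If the first switch occurs at time $t$, a firm that switches alone, a firm that stays, and a firm that switches together with its rival receive, respectively,
\[
L_t=e^{-rt}\ell(Y_t),\qquad
F_t=e^{-rt}\Bigl(\frac{X_t}{r-\mu_X}-\frac{c_A-c_0}{r}\Bigr),\qquad
M_t=-e^{-rt}I.
\]
We have dropped the constant $-c_0/r$ that is common to all payoffs in \citet{ST15}. The three processes are continuous, vanish at $t=\infty$ and have integrable suprema in absolute value.\footnote{The law of the maximum of a Brownian motion with negative drift gives $P[\sup_te^{-rt}Y^1_t>a]=a^{-1-2(r-\mu_Y)/\sigma_Y^2}$ for $a\ge1$, and likewise for $X^1$.} By \eqref{eq:ass}, $F\ge M$. With $f(x,y)=\bar y-y$, every stopping time $\tau$ satisfies
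\begin{equation}\label{eq:L}
L_\tau=-E\Bigl[\int_\tau^\infty e^{-rt}f(Z_t)\,dt\Bigm|\F_\tau\Bigr],
\end{equation}
so $f$ is the flow that a prospective leader gains by delay.

To compare the two roles, let
\[
y_\cP=(r-\mu_Y)\Bigl(\frac{c_B-c_A}{r}+I\Bigr)\ge0,\qquad
\kappa=\frac{r-\mu_Y}{r-\mu_X},\qquad p(x)=y_\cP+\kappa x,
\]
and $\delta(x,y)=p(x)-y$. Then
\begin{equation}\label{eq:gap}
F_t-L_t=e^{-rt}\delta(Z_t)/(r-\mu_Y).
\end{equation}
The \emph{preemption region} is $\cP=\{\delta<0\}$, and we write $\cD=\{\delta>0\}$. As in the original theorem, the origin is excluded if $y_\cP=0$. The state space is therefore
\[
\cS=\{z\in\R_+^2: z\ne0\text{ or }y_\cP>0\}.
\]
We assume $Z_0\in\cS$, and then $Z$ stays in $\cS$.

\section{An Informal Preview of the Argument}\label{sec:informal}

Let $w$ be the value of the option to delay becoming leader, when that option expires on entry into $\cP$. Call $\cC=\{w>0\}$ the \emph{continuation region}. At the other points of $\cD$ delay is costly, $f\le0$.

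Suppose that, at those points, the rival switches at just the rate that makes the expected gain $F-L$ refund this cost. A firm that waits then collects the net flow $f\indi{\cC}$. The key fact is that this flow, collected all the way up to preemption, is worth exactly $w$, however often the state leaves and re-enters $\cC$. Ending the game therefore forfeits the current value of $w$ and nothing else. Every strategy that switches only where $w=0$ is a best reply, and the rival's own strategy is one of them.

\section{Formal Construction of the Equilibrium}\label{sec:formal}

\subsection{Strategies, Payoffs and Subgame Perfection}\label{subsec:game}

The game is that of \citet{RS14}, in the form used by \citet{ST15}. Every stopping time $\vartheta$ starts a subgame. A \emph{strategy} of firm $i$ in that subgame is a pair $(G_i,\alpha_i)$ of $[0,1]$-valued processes such that, almost surely,
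\begin{itemize}
\item[(i)] $G_i$ is adapted, right-continuous, nondecreasing and zero before $\vartheta$;
\item[(ii)] $\alpha_i$ is progressively measurable, and right-continuous wherever $\alpha_i<1$;
\item[(iii)] $G_i(t)=1$ whenever $\alpha_i(t)>0$.
\end{itemize}
By convention $G_i(0-)=0$ and $G_i(\infty)=\alpha_i(\infty)=1$. Thus $G_i$ is the distribution function of the planned switching time on $[0,\infty]$, while $\alpha_i$ serves to break ties.

Let $\hat\tau_i=\inf\{t\ge\vartheta:\alpha_i(t)>0\}$ and $\hat\tau=\hat\tau_1\wedge\hat\tau_2$. The probability that play lasts until $\hat\tau$ is
\[
q=\bigl(1-G_1(\hat\tau-)\bigr)\bigl(1-G_2(\hat\tau-)\bigr).
\]
The rule in Appendix~\ref{app:outcome} splits it as $q=\pi_1+\pi_2+\pi_M$, according to whether firm 1 leads, firm 2 leads, or both switch. The payoff of firm $i$ against its rival $j$ is $E[\Pi_i\mid\F_\vartheta]$, where
\begin{equation}\label{eq:payoff}
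\begin{split}
\Pi_i={}&\int_{[0,\hat\tau)}(1-G_j)L\,dG_i+\int_{[0,\hat\tau)}(1-G_i)F\,dG_j\\
&+\sum_{t<\hat\tau}\Delta G_i(t)\Delta G_j(t)M_t
+\pi_iL_{\hat\tau}+\pi_jF_{\hat\tau}+\pi_MM_{\hat\tau}.
\end{split}
\end{equation}

A family $(G^\vartheta,\alpha^\vartheta)_\vartheta$ of strategies is \emph{time-consistent} if, for all stopping times $\vartheta\le\vartheta'\le\tau$, almost surely $\alpha^\vartheta(\tau)=\alpha^{\vartheta'}(\tau)$ and
\begin{equation}\label{eq:TC}
1-G^\vartheta(t)=\bigl(1-G^\vartheta(\vartheta'-)\bigr)\bigl(1-G^{\vartheta'}(t)\bigr),\qquad t\ge\vartheta'.
\end{equation}
Two time-consistent families form a \emph{subgame perfect equilibrium} if, in every subgame, each firm's payoff is almost surely at least its payoff from any other strategy.

\subsection{Payoffs under Preemption}\label{subsec:preempt}

For a subgame $\vartheta$, put
\[
T=T(\vartheta)=\inf\{t\ge\vartheta:Z_t\in\cP\},\qquad
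\tilde L_t=L_t\indi{t<T}+F_T\indi{t\ge T}.
\]

\begin{lemma}\label{lem:hit}
Almost surely, $T=\inf\{t\ge\vartheta:\delta(Z_t)\le0\}$.
\end{lemma}

\begin{proof}
The variance rate of $\delta(Z)$ is $v(Z)$, where
\[
v(x,y)=\kappa^2\sigma_X^2x^2-2\rho\kappa\sigma_X\sigma_Yxy+\sigma_Y^2y^2
\]
is positive definite by \eqref{eq:ass}. By the strong Markov property it suffices to show that $T(0)=0$ a.s.\ from any $z\in\cS$ with $\delta(z)=0$. Such a $z$ is not the origin. Hence $\delta(Z_t)/\sqrt t$ converges in law, as $t\downarrow0$, to a centred normal variable with variance $v(z)>0$. It follows that $P_z[T(0)\le t]\ge P_z[\delta(Z_t)<0]\to\frac12$, and Blumenthal's zero-one law finishes the proof.
\end{proof}

Let $\alpha^\vartheta$ vanish before $\vartheta$, and for $t\ge\vartheta$ set
\begin{equation}\label{eq:alpha}
\alpha^\vartheta(t)=
\begin{cases}
0&\text{if }L_t<F_t,\\
(L_t-F_t)/(L_t-M_t)&\text{if }L_t\ge F_t,
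\end{cases}
\end{equation}
with $0/0=1$.\footnote{At finite times this convention matters only if $X_0=0$ and $rI=c_A-c_0$. It is the value that \citet{ST15} assign in that case, in the footnote preceding their theorem.} This process takes values in $[0,1]$ and is progressively measurable. It is right-continuous except possibly where $L=F=M$, and there it equals $1$. By Lemma~\ref{lem:hit}, $\inf\{t:\alpha^\vartheta(t)>0\}=T$.

\begin{lemma}\label{lem:tie}
Suppose that firm $j$ uses a strategy $(G_j,\alpha^\vartheta)$ in which $G_j$ has no jump before $T$. Then, for every strategy of firm $i$, we have $\hat\tau\le T$ and
\[
\pi_iL_{\hat\tau}+\pi_jF_{\hat\tau}+\pi_MM_{\hat\tau}=q\tilde L_{\hat\tau}.
\]
\end{lemma}

\begin{proof}
We have $\hat\tau_j=T$. If $\hat\tau<T$, then $\Delta G_j(\hat\tau)=0$, so $\pi_i=q$ by case (a) of Appendix~\ref{app:outcome} with the firms interchanged. If $\hat\tau=T$, put $a=\alpha^\vartheta(T)$. In each of the cases (a)--(c), $(\pi_i,\pi_M)$ is a multiple of $(1-a,a)$. The claim follows because $(1-a)L_T+aM_T=F_T$.
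\end{proof}

\subsection{The Leader's Option to Wait}\label{subsec:stop}

In this subsection $T=T(0)$. For $z\in\cS$ define
\begin{equation}\label{eq:w}
w(z)=\sup_\tau E_z\Bigl[\int_0^{\tau\wedge T}e^{-rt}f(Z_t)\,dt\Bigr]
=\sup_{\tau\le T}E_z[L_\tau]-\ell(y),
\end{equation}
where $\tau$ ranges over stopping times and the second equality is \eqref{eq:L}. Clearly $0\le w\le\bar y^+/r$, and $\cC=\{w>0\}$ is contained in $\cD$ by Lemma~\ref{lem:hit}. Let $\beta>1$ be the positive root of $\frac12\sigma_Y^2\beta(\beta-1)+\mu_Y\beta=r$, and put
\[
y^*=\frac{\beta}{\beta-1}\,\frac{r-\mu_Y}{r}\,\bar y.
\]
The \emph{stopping boundary} is $b(x)=\sup\{y:(x,y)\in\cC\}$ if $\bar y>0$, with $\sup\emptyset=0$. If $\bar y\le0$, it is $b\equiv y^*$.

\begin{proposition}\label{prop:b}
The function $w$ is continuous on $\cS$, and $\cC=\{(x,y)\in\cS:y<b(x)\}$. The boundary $b$ is nondecreasing and continuous on $\R_+$, with
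\[
\min(y_\cP,y^*)\le b(x)\le\min(p(x),y^*).
\]
If $\bar y>0$, then also $b(x)\ge\min(\bar y,p(x))$.
\end{proposition}

\noindent\emph{Proof:} In Appendix~\ref{app:proofs}.
\medskip

In particular, $f\le0$ on $\cD\setminus\cC$, whatever the sign of $\bar y$. The next result is the key fact of Section~\ref{sec:informal}. It takes the place of the local time analysis in the original proof.

\begin{proposition}\label{prop:flow}
For every $z\in\cS$,
\[
w(z)=E_z\Bigl[\int_0^Te^{-rt}(f\indi{\cC})(Z_t)\,dt\Bigr].
\]
\end{proposition}

\noindent\emph{Proof:} In Appendix~\ref{app:proofs}.

\subsection{Equilibrium in Every Subgame}\label{subsec:eql}

The \emph{attrition rate} is the nonnegative function
\[
\lambda(x,y)=\frac{\indi{y\ge b(x)}\,(y-\bar y)}{x/(r-\mu_X)-(y-y_\cP)/(r-\mu_Y)},\qquad(x,y)\in\cD.
\]
Its denominator equals $\delta(x,y)/(r-\mu_Y)$. With $T=T(\vartheta)$ again, let $G^\vartheta$ be $0$ before $\vartheta$, $1$ from $T$ on, and
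\begin{equation}\label{eq:G}
G^\vartheta(t)=1-\exp\Bigl(-\int_\vartheta^t\lambda(Z_s)\,ds\Bigr),\qquad\vartheta\le t<T.
\end{equation}
Write $W_t=e^{-rt}w(Z_t)$ and $W_\infty=0$.

\begin{theorem}[\citealp{ST15}]\label{thm:main}
Assume \eqref{eq:ass}, and that $Z_0\ne(0,0)$ or $y_\cP>0$. It is a subgame perfect equilibrium for both firms to use the family $(G^\vartheta,\alpha^\vartheta)_\vartheta$ given by \eqref{eq:alpha} and \eqref{eq:G}. In the subgame $\vartheta$ each firm receives
\begin{equation}\label{eq:value}
\tilde L_\vartheta+W_\vartheta=\esssup_{\tau\ge\vartheta}E[\tilde L_\tau\mid\F_\vartheta],
\end{equation}
and the supremum is attained at $\inf\{t\ge\vartheta:Z_t\notin\cC\}$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:hit}, $\lambda(Z)$ is locally bounded on $[\vartheta,T)$. Hence $(G^\vartheta,\alpha^\vartheta)$ satisfies (i)--(iii), and $G^\vartheta$ has no jump before $T$. Time consistency is clear for $\alpha^\vartheta$. Both sides of \eqref{eq:TC} vanish if $t\ge T(\vartheta)$. If $\vartheta'\le t<T(\vartheta)$, then $T(\vartheta')=T(\vartheta)$ and \eqref{eq:TC} follows from \eqref{eq:G}.

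Fix $\vartheta$. Let firm $j$ use $(G^\vartheta,\alpha^\vartheta)$, and let firm $i$ use any strategy $(G_i,\alpha_i)$. On $\{T=\vartheta\}\in\F_\vartheta$ we have $W_\vartheta=0$, and Lemma~\ref{lem:tie} gives $\Pi_i=F_\vartheta$ whatever firm $i$ does. All claims hold there. We now work on $\{\vartheta<T\}$, where $L_T=F_T$ and so $\tilde L=L$ on $[\vartheta,T]$.

For $t\in[\vartheta,T]$ define the accumulated refund
\[
A_t=\int_\vartheta^t(F_s-L_s)\lambda(Z_s)\,ds
=-\int_\vartheta^te^{-rs}(f\indi{\cD\setminus\cC})(Z_s)\,ds,
\]
where the second form comes from \eqref{eq:gap}. The process $A$ is nondecreasing and $A_T$ is integrable. Let $\tau\in[\vartheta,T]$ be a stopping time. Equation \eqref{eq:L}, Proposition~\ref{prop:flow} and the strong Markov property give $L_\tau+W_\tau+A_\tau=E[L_T+A_T\mid\F_\tau]$. Therefore
\begin{equation}\label{eq:mart}
E[L_\tau+A_\tau\mid\F_\vartheta]=L_\vartheta+W_\vartheta-E[W_\tau\mid\F_\vartheta].
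\end{equation}
Both $A$ and $W$ are nonnegative, and both vanish at the first exit from the relatively open set $\cC$. This proves the equality in \eqref{eq:value} and the optimality of that exit time.

The time at which the game ends has distribution function
\[
\Gamma=1-(1-G_i)(1-G_j).
\]
By (iii) and right-continuity, $d\Gamma$ is a probability measure on $[\vartheta,\hat\tau]\subseteq[\vartheta,T]$, with mass $q$ at $\hat\tau$. Before $\hat\tau$ the function $G_j$ is continuous, so the sum in \eqref{eq:payoff} vanishes and
\[
d\Gamma=(1-G_j)\,dG_i+(1-G_i)\,dG_j,\qquad
(F-L)(1-G_i)\,dG_j=(1-\Gamma)\,dA.
\]
Lemma~\ref{lem:tie} and Fubini's theorem thus turn \eqref{eq:payoff} into
\[
\Pi_i=\int_{[\vartheta,T]}L\,d\Gamma+\int_\vartheta^T(1-\Gamma)\,dA
=\int_{[\vartheta,T]}(L+A)\,d\Gamma.
\]
The quantiles $\tau_u=\inf\{t:\Gamma(t)\ge u\}$, $0<u<1$, are stopping times in $[\vartheta,T]$, and $u\mapsto\tau_u$ carries Lebesgue measure to $d\Gamma$. Applying \eqref{eq:mart} to $\tau_u$ and integrating over $u$ yields
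\begin{equation}\label{eq:loss}
E[\Pi_i\mid\F_\vartheta]=L_\vartheta+W_\vartheta
-E\Bigl[\int_{[\vartheta,T]}W\,d\Gamma\Bigm|\F_\vartheta\Bigr].
\end{equation}
So no strategy earns more than $L_\vartheta+W_\vartheta$. If firm $i$ also uses $(G^\vartheta,\alpha^\vartheta)$, then $d\Gamma$ is carried by $T$ and the times at which $\lambda(Z)>0$. At all these times $W=0$, so the bound is attained.
\end{proof}

The proof did not need to know whether $\lambda(Z)$, which may blow up near $\cP$, is integrable up to $T$. It is, whenever $T$ is finite, so the firms keep some probability in reserve for preemption.

\begin{proposition}[\citealp{ST15}]\label{prop:jump}
Under the assumptions of Theorem~\ref{thm:main}, $\Delta G^\vartheta(T)>0$ almost surely on $\{T<\infty\}$.
\end{proposition}

\noindent\emph{Proof:} In Appendix~\ref{app:proofs}.

\section{Concluding Remarks}\label{sec:concl}

The equilibrium rests on one identity, Proposition~\ref{prop:flow}, whose proof asks little of the stopping problem. It uses that the value is bounded and continuous, that the state rarely travels far in a short time, and that it spends no time on the stopping boundary. No derivative of the value function appears.

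Formula \eqref{eq:loss} also describes all best replies to the equilibrium strategy. They are exactly the strategies under which the game almost surely does not end, at a finite time, inside the continuation region.

\appendix
\section{Appendix}

\subsection{Proofs}\label{app:proofs}

\begin{proof}[\bf Proof of Proposition~\ref{prop:b}]
If $\bar y\le0$, then $w=0$ and $y^*\le0$, and all claims are immediate. Let $\bar y>0$, and write $T^z$ for the entry time of $Z^z$ into $\cP$.

Let $z_n\to z$ in $\cS$. Then $\delta(Z^{z_n})\to\delta(Z^z)$ locally uniformly in time. By Lemma~\ref{lem:hit}, $\delta(Z^z)$ is positive before $T^z$. If $T^z$ is finite, it takes negative values arbitrarily soon afterwards. Hence $T^{z_n}\to T^z$ a.s., and dominated convergence gives
\[
|w(z_n)-w(z)|\le E\int_0^\infty e^{-rt}\bigl|f(Z^{z_n}_t)\indi{t<T^{z_n}}-f(Z^z_t)\indi{t<T^z}\bigr|\,dt\to0.
\]

If $y<\min(\bar y,p(x))$, then waiting until $Y$ reaches $\bar y$ shows that $w(x,y)>0$. This gives the last claim, and it shows that $\cC$ contains all points of $\cS$ with $y=0$. For $y>0$ we have $Z^z_t\in\cP$ if and only if $Y^1_t>y_\cP/y+\kappa(x/y)X^1_t$. Suppose that
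\[
0<y'\le y\qquad\text{and}\qquad x'/y'\ge x/y.
\]
Then $T^{z'}\ge T^z$ and $f(Z^{z'})\ge f(Z^z)$. Using the times $\tau\wedge T^z$ from $z'$, we obtain $w(z')\ge w(z)$. The choice $x'=x$, together with the continuity of $w$, shows that $\cC=\{y<b(x)\}$ in $\cS$. Also $b\le p$, since $\cC\subseteq\cD$. The choice $y'=y$ shows that $b$ is nondecreasing. The choice $z'=\theta z$ with $0<\theta<1$ shows that $b(x)/x$ is nonincreasing. These two monotonicities make $b$ continuous on $(0,\infty)$.

For $y>0$ write $L_t=N_t\psi(Y_t)$, where $N_t=e^{-rt}Y_t^\beta$ is a positive martingale and $\psi(y)=y^{-\beta}\ell(y)$. The function $\psi$ increases strictly up to its positive global maximum at $y^*$. From $y=y^*$, every $\tau$ therefore gives $E[L_\tau]\le N_0\psi(y^*)=\ell(y^*)$, so $b\le y^*$. From $0<y<k:=\min(y_\cP,y^*)$, let $\tau\le T$ be the time at which $Y$ reaches $k$. Up to $\tau$ we have $N_t\le e^{-rt}k^\beta$, so $E[L_\tau]=y^\beta\psi(k)>\ell(y)$. Hence $b\ge k$. The bounds $k\le b\le\min(p,y^*)$ also give continuity at $0$.
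\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:flow}]
Both sides vanish if $\bar y\le0$ or $z\notin\cD$. So let $\bar y>0$, and for functions on $\cD$ define
\[
Q_t\varphi(z)=E_z[e^{-rt}\varphi(Z_t)\indi{t<T}],\qquad
\bar Q_h\varphi=\frac1h\int_0^hQ_t\varphi\,dt.
\]
By the Markov property, $(Q_t)$ is a semigroup. The function $m(x,y)=\bar y+y$ satisfies $|f|\le m$, $Q_tm\le m$ and $\int_0^\infty Q_tm\,dt<\infty$. Since $f$ and $w$ are continuous, $\bar Q_hf\to f$ and $\bar Q_hw\to w$ pointwise on $\cD$ as $h\downarrow0$.

Let $w_h$ be the first supremum in \eqref{eq:w}, restricted to $\tau$ with values in $\{0,h,2h,\dots,\infty\}$. Rounding a stopping time up to this grid shows that
\begin{equation}\label{eq:round}
0\le w-w_h\le Khm,\qquad K=E\bigl[\sup\nolimits_te^{-rt}Y^1_t\bigr].
\end{equation}
By backward induction, the values with horizon $nh$ satisfy $w_{h,0}=0$ and $w_{h,n+1}=(h\bar Q_hf+Q_hw_{h,n})^+$. They increase to $w_h$, since truncation at $nh$ costs at most $\int_{nh}^\infty Q_tm\,dt$. Thus $w_h=(h\bar Q_hf+Q_hw_h)^+$, that is,
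\[
g_h:=\frac{w_h-Q_hw_h}{h}=\max\Bigl(\bar Q_hf,\,-\frac{Q_hw_h}{h}\Bigr).
\]
The second entry of the maximum is nonpositive, so $|g_h|\le|\bar Q_hf|\le m$. As $w_h$ is bounded, the semigroup property gives
\begin{equation}\label{eq:telescope}
\bar Q_hw_h(z)=\int_0^\infty Q_tg_h(z)\,dt=E_z\Bigl[\int_0^Te^{-rt}g_h(Z_t)\,dt\Bigr].
\end{equation}
Let $h\downarrow0$. The left side tends to $w(z)$ by \eqref{eq:round}. By dominated convergence, it remains to show that $g_h\to f\indi{\cC}$ on $\cD$ off the graph of $b$, and that $Z$ spends no time on this graph.

At a point with $y<b(x)$, \eqref{eq:round} gives $w_h>0$ for small $h$. Then $g_h=\bar Q_hf\to f$.

A point $z$ with $y>b(x)$ has $w_h(z)=0$ and lies at a distance $\varepsilon>0$ from $\cC$. Since $0\le w_h\le(\bar y/r)\indi{\cC}$ and $E_z|Z_h-z|^4=O(h^2)$,
\[
|g_h(z)|=\frac{Q_hw_h(z)}{h}\le\frac{\bar y}{rh}\,P_z\bigl[|Z_h-z|\ge\varepsilon\bigr]=O(h).
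\]

Finally, $P_z[Y_t=b(X_t)]=0$ for all $t>0$. If $y>0$, this holds because $|\rho|<1$, so that $Y_t$ has a density given $B^X_t$. If $y=0$, then $Y_t=0<\min(\bar y,p(X_t))\le b(X_t)$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:jump}]
The jump equals $1$ if $T=\vartheta$, and $\exp(-\int_\vartheta^T\lambda(Z_t)\,dt)$ otherwise. By the strong Markov property we may take $\vartheta=0$ and $Z_0\in\cD$. We may also assume $Z_0\ne0$, since otherwise $T=\infty$. Put $\delta_t=\delta(Z_t)$. As $Y$ is bounded on bounded time intervals, it suffices to show that $\int_0^Tdt/\delta_t<\infty$ a.s.\ on $\{T<\infty\}$.

Let $\zeta_n=n\wedge\inf\{t:|Z_t|\notin(1/n,n)\}$. Before $\zeta_n$, the drift of $\delta_t$ is at most a constant $K_n$, and its variance rate $v(Z_t)$ is bounded and at least some $\varepsilon_n>0$. By It\^o's formula, the drift of $\sqrt{\delta_t}$ before $T\wedge\zeta_n$ is at most
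\[
\tfrac12K_n\delta_t^{-1/2}-\tfrac18\varepsilon_n\delta_t^{-3/2}\le K_n'-\delta_t^{-1},
\]
where $K_n'=\sup_{u\ge0}(\frac12K_nu+u^2-\frac18\varepsilon_nu^3)<\infty$. Stop at $\zeta_n$ or when $\delta_t$ first falls to a level $\eta\in(0,\delta_0)$, take expectations, and let $\eta\downarrow0$. Since the square root is nonnegative, Lemma~\ref{lem:hit} and monotone convergence give
\[
E\int_0^{T\wedge\zeta_n}\frac{dt}{\delta_t}\le\sqrt{\delta_0}+nK_n'<\infty.
\]
On $\{T<\infty\}$ we have $\zeta_n>T$ for large $n$, and the claim follows.
\end{proof}

\subsection{The Rule for Resolving Ties}\label{app:outcome}

We restate the outcome probabilities of \citet[Definition~A.1]{ST15}, which specialize those of \citet{RS14}. Write $a_i=\alpha_i(\hat\tau)$, and let $\{i,j\}=\{1,2\}$.
\begin{itemize}
\item[(a)] If $\hat\tau_j<\hat\tau_i$, then $\pi_j=(1-G_j(\hat\tau-))(1-G_i(\hat\tau))$ and
\[
(\pi_i,\pi_M)=\bigl(1-G_j(\hat\tau-)\bigr)\,\Delta G_i(\hat\tau)\cdot(1-a_j,\,a_j).
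\]
\item[(b)] If $\hat\tau_1=\hat\tau_2$ and $a_1+a_2>0$, then for either $i$,
\[
(\pi_i,\pi_M)=\frac{q\,a_i}{a_1+a_2-a_1a_2}\cdot(1-a_j,\,a_j).
\]
\item[(c)] If $\hat\tau_1=\hat\tau_2$ and $a_1=a_2=0$, then $\pi_M=0$. For either $i$, $\pi_i$ is $q$ times the mean of the lower and upper limits of
\[
\frac{\alpha_i(t)(1-\alpha_j(t))}{\alpha_1(t)+\alpha_2(t)-\alpha_1(t)\alpha_2(t)}
\]
as $t\downarrow\hat\tau$ along $\{\alpha_1+\alpha_2>0\}$.
\end{itemize}
In every case $\pi_1+\pi_2+\pi_M=q$. In (c) this holds because the fractions for the two firms have a sum between $1-\min(\alpha_1(t),\alpha_2(t))$ and $1$, and this sum tends to $1$ by right-continuity.

\end{document}
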